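\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{Contractor-Expander Inverse Optimal Positive Control\\
by One Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For control-affine systems with positive states and a positive scalar input,
Krstic showed that an ``expander'' turns a stabilizing feedback into an inverse
optimal one, provided the feedback is sign-aligned with $-L_gV$ for a strict,
proper CLF $V$. We give a shorter proof, for continuous nominal feedbacks and,
as in the original, with optimality among stabilizing controls. The known
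argument first establishes convexity of the control penalty, using an expansion
at the setpoint and a second derivative. We instead differentiate one quotient,
once. This yields the Hamilton--Jacobi--Bellman inequality directly, gives
convexity as a by-product, and needs no differentiability of the expander. The
same inequality gives Krstic's predator-prey theorem and, among controls that
drive the state to the equilibrium, the optimality of his direct design. One
auxiliary assertion of the original, that the control weight has a positive
limit at the equilibrium, is false. We give a counterexample and show that the
assertion is not needed.
\end{abstract}

\section{Introduction}

This paper simplifies the proof of the contractor-expander theorem of
Krstic~\cite{K}, which concerns the systems
\begin{equation}\label{sys}
\dot\xi=f(\xi)+g(\xi)\,\omega,\qquad \xi\in\cO:=(0,\infty)^n,\quad
\omega\in(0,\infty),
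\end{equation}
with $f(\one)+g(\one)=0$ at $\one=[1,\dots,1]^{\rm T}$. One starts from a
control Lyapunov function (CLF) $V$ and a nominal feedback $\omega_0$ under
which $\dot V=-q<0$ away from $\one$, and such that $\omega_0-1$ has the sign
of $-L_gV$. One then passes $\omega_0$ through an increasing function $\Sigma$
that pushes its argument away from $1$. The theorem \cite[Theorem~5]{K} says
that $\omega^*=\Sigma(\omega_0)$ minimizes
\begin{equation}\label{cost}
J=\int_0^\infty\big[q(\xi)+r(\xi)\Psi(\omega)\big]\,dt
\end{equation}
among stabilizing controls, for a positive weight $r$ and a strictly convex
penalty $\Psi$ built from $\Sigma$.

\paragraph{The known route through convexity.}
The penalty is known only as a solution of a differential equation that is
singular at $1$. In \cite[Lemma~1]{K} this equation is analyzed under the
assumptions $\Theta\in C^1$, $\Theta'>0$, $\Theta'(1)<1$ on the contractor
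$\Theta=\Sigma^{-1}$. An asymptotic expansion shows that $\Psi$ tends to zero
at $1$, and a second differentiation shows that $\Psi''>0$ on each side of $1$.
Convexity is then used to minimize the Hamiltonian, separately for a
predator-prey model, for the general redesign, and for a direct design
\cite[Theorems~2, 5, 6]{K}. The later work of Krstic and Bhan \cite{KB}, on
sign-unconstrained inputs, also rests on convexity. It assumes a penalty with a
positive second derivative and works with its Legendre--Fenchel transform. We
know of no other proof.

\paragraph{Literature behind our argument.}
The expander, the penalty, the weight and the three designs are from \cite{K},
and the predator-prey CLF is from \cite{KA}. Integrating a pointwise
Hamiltonian inequality is the classical verification step of inverse optimal
control \cite{Kal,FK,SJK}. The equation for $\Psi$ says that $\Theta$ is the
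Newton map of $\Psi$. Such maps are studied in \cite{BH}, and recovering a
function from its Newton map is the inverse Newton transform of \cite{BI}.
Trading the minimization of a difference for the maximization of a quotient is
a standard device of fractional programming \cite{D}. Our contribution is to
observe that here the derivative of the quotient factors, so that its sign can
be read off with no prior study of $\Psi$.

\paragraph{Results and contributions.}
\begin{enumerate}
\item \emph{One differentiation in place of the convexity analysis.}
Lemma~\ref{lem} obtains the inequality needed for optimality from the
monotonicity of $\Theta$. It uses no second derivative, no limit at the
singular point, and no derivative of $\Theta$ or $\Sigma$.

\item \emph{The redesign theorem for every expander.}
Theorem~\ref{thm-main} follows from the lemma by one integration. It includes
the expanders with $\Sigma'(1)=1$ or with a zero of $\Sigma'$, which
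\cite[Theorem~5]{K} allows but \cite[Lemma~1]{K} does not cover. Its stability
conclusion assumes that $\omega_0$ is continuous; some such regularity is
necessary.

\item \emph{The other two designs from the same inequality.}
Theorem~\ref{thm-pp} treats the predator-prey model, where we also prove
optimality among all positive, locally integrable harvesting rates, stabilizing
or not. Theorem~\ref{thm-direct} treats the direct design, which requires a
stronger CLF condition and competitors that approach the equilibrium.

\item \emph{Corrections to auxiliary clauses.}
The weight $r$ need not have a positive limit at the equilibrium
(Example~\ref{ex}), so we assign its values on $\{L_gV=0\}$ directly. The
penalty has one free constant on each side of $1$, and the product formula of
\cite{K} applies on one side at a time (Remark~\ref{rem-compare}).
\end{enumerate}
The two universal formulae of \cite{K} are separate results and are not treated
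here.

\paragraph{Organization.}
Section~\ref{sec-pp} uses the predator-prey model to identify the inequality
that is needed, and Section~\ref{sec-lem} proves it. Section~\ref{sec-main}
derives the redesign theorem. Sections~\ref{sec-pp2} and~\ref{sec-direct} give
the two other designs. The complete proof of the main theorem is in
Sections~\ref{sec-lem} and~\ref{sec-main}, which can be read on their own.

\section{Predator-Prey Benchmark: Model, CLF, and the Inequality to Be Proved}
\label{sec-pp}

The benchmark of \cite{K,KA}, with prey $X>0$, predator $Y>0$ and harvesting
rate $U>0$, is
\begin{equation}\label{pp}
\dot X=(1-Y)X,\qquad \dot Y=(X-U)Y .
\end{equation}
With $\omega=U/Y$ it has the form \eqref{sys}. Put $\rho=Y/X$ and
\begin{equation}\label{Vpp}
V=\Omega(1/X)+\Omega(\rho),\qquad \Omega(S)=S-1-\ln S .
\end{equation}
The function $V$ is positive except at $(1,1)$, and its sublevel sets are
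compact subsets of $(0,\infty)^2$. Since
$\frac{d}{dt}\Omega(S)=(S-1)\dot S/S$,
\begin{align}
\dot V&=(1/X-1)(Y-1)+(\rho-1)(X+Y-1-Y\omega)\nonumber\\
&=-q-Y(\rho-1)(\omega-\rho),\qquad
q:=\frac{(X-1)^2}{X}+Y(\rho-1)^2 .\label{Vdotpp}
\end{align}
Thus $\omega_0=\rho$ is a nominal stabilizer, and
\[
q+r\Psi(\omega)+\dot V=r\Psi(\omega)-Y(\rho-1)(\omega-\rho).
\]
For $\omega=\Sigma(\rho)$ to be optimal, we want the right side to be
nonnegative and to vanish at $\omega=\Sigma(\rho)$. In other words, a line
through $(\rho,0)$ should touch the graph of $\Psi$ above $\Sigma(\rho)$ and lie
below it elsewhere. This is a question about one scalar function, and it is the
same for every system \eqref{sys}.

\section{Tangent Inequality for the Penalty from Monotonicity of the Contractor}
\label{sec-lem}

An \emph{expander} is an increasing bijection $\Sigma$ of $(0,\infty)$ such
that
\begin{equation}\label{expand}
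(\Sigma(s)-s)(s-1)>0,\qquad s\ne1 .
\end{equation}
It is automatically continuous and fixes $1$. Its \emph{contractor} is
$\Theta=\Sigma^{-1}$, and $s-\Theta(s)$ has the sign of $s-1$. A
\emph{penalty} for $\Sigma$ is a function $\Psi$ on $(0,\infty)$ with
$\Psi(1)=0$ that is positive and differentiable away from $1$ and satisfies
\begin{equation}\label{ode}
\Psi(s)=\big(s-\Theta(s)\big)\Psi'(s),\qquad s\neq1 .
\end{equation}
In particular, $\Psi'(s)$ has the sign of $s-1$. Penalties exist: for fixed
$s_-<1<s_+$, they are exactly the functions given on the two sides of $1$ by
\begin{equation}\label{Psi}
\Psi(s)=c_\pm\exp\int_{s_\pm}^{s}\frac{d\tau}{\tau-\Theta(\tau)},
\qquad c_\pm>0 .
\end{equation}
Neither convexity nor continuity at $1$ is assumed.

\begin{lemma}[Tangent inequality]\label{lem}
Let $\Psi$ be a penalty for an expander $\Sigma$. For all $v,\omega>0$ with
$v\ne1$,
\begin{equation}\label{key}
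\boxed{\;\Psi(\omega)\ \ge\ \Psi'(v)\big(\omega-\Theta(v)\big)\;}
\end{equation}
with equality if and only if $\omega=v$. Consequently, $\Psi$ is strictly
convex, and hence continuous, on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $I$ be whichever of $(0,1)$ and $(1,\infty)$ contains $v$. It also contains
$\Theta(v)$, so for $\omega\notin I$ the right side of \eqref{key} is negative.
On $I$, let $R(\omega)$ be the right side divided by the left side. By
\eqref{ode}, $R(v)=1$ and
\begin{equation}\label{quot}
R'(\omega)=\frac{\Psi'(v)\,\Psi'(\omega)}{\Psi(\omega)^2}\,
\big(\Theta(v)-\Theta(\omega)\big).
\end{equation}
The fraction is positive and $\Theta$ is strictly increasing, so $R'(\omega)$
has the sign of $v-\omega$. Hence $R<1$ on $I\setminus\{v\}$, which proves
\eqref{key} and its equality case.

Thus at every point $v$ there is an affine minorant of $\Psi$ that touches
$\Psi$ only at $v$; for $v=1$ it is the zero function. This is strict
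convexity.
\end{proof}

\section{Inverse Optimality of the General Expander Redesign}
\label{sec-main}

Let $f,g$ be continuous. Let $V:\cO\to[0,\infty)$ be $C^1$, vanish only at
$\one$, and have compact sublevel sets. Feedbacks and weights are Borel
functions, and $\infty\cdot0=0$. A \emph{trajectory} is a measurable input
$\omega(t)>0$ together with a locally absolutely continuous solution
$\xi:[0,\infty)\to\cO$ of \eqref{sys}; we write $\xi_0=\xi(0)$. It is
\emph{admissible} if $\liminf_{t\to\infty}V(\xi(t))=0$. Every globally
asymptotically stabilizing controller produces admissible trajectories.

\begin{theorem}[Expander redesign; cf.\ {\cite[Theorem~5]{K}}]\label{thm-main}
Let $\Psi$ be any penalty for an expander $\Sigma$. Let
$\omega_0:\cO\to(0,\infty)$ satisfy $\omega_0(\one)=1$ and, for $\xi\ne\one$,
\begin{equation}\label{hyp}
q:=-L_fV-L_gV\,\omega_0>0,\qquad
\sgn\big(\Sigma(\omega_0)-1\big)=-\sgn L_gV ,
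\end{equation}
with $q(\one)=0$. Define
\begin{equation}\label{def}
\boxed{\;\omega^*=\Sigma(\omega_0),\qquad
r=-\frac{L_gV}{\Psi'(\omega^*)}\quad\text{where } L_gV\neq0,\;}
\end{equation}
and give $r$ any values in $(0,\infty]$, for instance $1$, where $L_gV=0$.
Then:
\begin{enumerate}
\item[(a)] The weight $r$ is positive on $\cO$. The product
$r(\xi)\Psi(\omega)$ is positive for $\omega\ne1$, and strictly convex in
$\omega$ wherever $r$ is finite.
\item[(b)] Every admissible trajectory has $J\ge V(\xi_0)$, with equality if
and only if $\omega(t)=\omega^*(\xi(t))$ for almost all $t$.
\item[(c)] Under $\omega^*$ one has $\dot V=-q-r\Psi(\omega^*)$. If $\omega_0$
is continuous, then $\omega^*$ makes $\one$ globally asymptotically stable on
$\cO$ and minimizes $J$ over all globally asymptotically stabilizing
controllers, with $J^*=V(\xi_0)$.
\item[(d)] If $\Sigma$ is $C^1$ and $(\omega-1)(\omega_0(\xi)-1)>0$, then
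\begin{equation}\label{prod}
r\Psi(\omega)=L_gV\,\big(\omega_0-\Sigma(\omega_0)\big)
\exp\int_{\omega_0}^{\Sigma^{-1}(\omega)}
\frac{\Sigma'(\sigma)}{\Sigma(\sigma)-\sigma}\,d\sigma .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\nabla V(\one)=0$, the sign condition in \eqref{hyp} holds at $\one$ as
well. It makes the quotient in \eqref{def} well defined and positive, so (a)
follows from Lemma~\ref{lem}. By the definition of $q$,
\begin{equation}\label{id}
q+r\Psi(\omega)=H-\dot V,\qquad
H:=r\Psi(\omega)+L_gV\,(\omega-\omega_0).
\end{equation}
Where $L_gV\ne0$, we have
$H=r\big[\Psi(\omega)-\Psi'(\omega^*)(\omega-\Theta(\omega^*))\big]$. Where
$L_gV=0$, we have $\omega^*=1$ and $H=r\Psi(\omega)$. By Lemma~\ref{lem}, in
both cases
\begin{equation}\label{H}
H\ge0,\qquad H=0\iff\omega=\omega^*(\xi).
\end{equation}

Integrate \eqref{id} over $[0,T]$ and let $T\to\infty$ along a sequence on
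which $V(\xi(T))\to0$. Both $q+r\Psi$ and $H$ are nonnegative, so
\[
J=V(\xi_0)+\int_0^\infty H\,dt ,
\]
which is (b).

Under $\omega^*$, \eqref{id} reads $\dot V=-q-r\Psi(\omega^*)\le-q$. If
$\omega_0$ is continuous, so are $q$ and the closed-loop vector field, and
Lyapunov's argument applies. Sublevel sets of $V$ are compact and invariant,
and $q$ is bounded away from zero on each set
$\{\varepsilon\le V\le V(\xi_0)\}$, $\varepsilon>0$. Hence $\one$ is stable and
all solutions exist for all $t\ge0$ and converge to it. With (b), this gives (c).

Finally, $H=0$ at $\omega^*$ says that
$r\Psi(\omega^*)=L_gV\,(\omega_0-\omega^*)$. Multiply this by
$\Psi(\omega)/\Psi(\omega^*)=\exp\int_{\omega^*}^{\omega}
d\tau/(\tau-\Theta(\tau))$ and substitute $\tau=\Sigma(\sigma)$ to get (d).
\end{proof}

\paragraph{Meaning of the weight.}
Where $L_gV\ne0$, \eqref{H} says that
\[
r(\xi)=\max_{\omega\ne1}
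\frac{L_gV(\xi)\,\big(\omega_0(\xi)-\omega\big)}{\Psi(\omega)} .
\]
The weight is the largest extra decrease of $V$, beyond the nominal one, that a
unit of penalty can buy. Identity \eqref{quot} shows that this best rate is
obtained at $\Sigma(\omega_0)$.

\begin{remark}[Comparison with the statement in \cite{K}]\label{rem-compare}
Theorem~\ref{thm-main} makes two tacit hypotheses of \cite[Theorem~5]{K}
explicit and corrects three of its auxiliary clauses.
\begin{enumerate}
\item \emph{Expansion.} Condition \eqref{expand} is not listed there, but it is
forced. The required penalty is nonnegative and strictly convex with
$\Psi(1)=0$, so $\Psi/\Psi'$ has the sign of $s-1$, and then \eqref{ode} gives
\eqref{expand}.

\item \emph{Regularity.} We use continuity of $\omega_0$ only in Lyapunov's
argument, and any other condition that validates that argument will do. Some
condition is needed. Take $\dot\xi=\omega-1$, $V=\xi-1-\ln\xi$,
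$\Sigma(s)=s^2$, and let $\omega^*$ be $1/\xi$ for $\xi\le2$ and $2/\xi$ for
$\xi>2$. Then \eqref{hyp} holds, but solutions from $\xi_0>2$ converge to $2$.

\item \emph{Uniqueness of $\Psi$.} The constants $c_-$ and $c_+$ in \eqref{Psi}
are independent. The theorem holds for every choice of them.

\item \emph{Range of \eqref{prod}.} Since $\ln\Psi(s)\to-\infty$ as $s\to1$,
the integrand is not integrable at $\sigma=1$. The integral therefore cannot be
taken across $1$.

\item \emph{Values of $r$ where $L_gV=0$.} There the quotient in \eqref{def} is
$0/0$. The positive limit asserted in \cite{K} can fail (Example~\ref{ex}).
Whenever a positive limit does exist, it is one of the values that
Theorem~\ref{thm-main} allows. Even with $r=0$ on this set, $H$ remains
nonnegative and vanishes at $\omega^*$, so $\omega^*$ remains optimal.
\end{enumerate}
\end{remark}

\section{Predator-Prey Feedback: Optimality over All Harvesting Rates}
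\label{sec-pp2}

We return to the benchmark, where the restriction on competitors can be
removed.

\begin{theorem}[Predator-prey; cf.\ {\cite[Theorem~2]{K}}]\label{thm-pp}
Let $\Psi$ be any penalty for an expander $\Sigma$, let $V,q$ be given by
\eqref{Vpp}, \eqref{Vdotpp}, and let
\begin{equation}\label{rpp}
U^*=Y\,\Sigma(Y/X),\qquad
r=\frac{Y\,(Y/X-1)}{\Psi'(\Sigma(Y/X))}\quad\text{for } Y\ne X,
\end{equation}
with any values $r\in(0,\infty]$ for $Y=X$. Then $r>0$, and $U^*$ makes $(1,1)$
globally asymptotically stable for \eqref{pp} on $(0,\infty)^2$. For every
positive, locally integrable input $U(t)$,
\[
\int_0^\infty\big[q+r\,\Psi(U/Y)\big]\,dt\ \ge\ V(X_0,Y_0),
\]
with equality if and only if $U(t)=U^*(X(t),Y(t))$ for almost all $t$.
\end{theorem}

\begin{proof}
By \eqref{Vdotpp}, $L_gV=-Y(\rho-1)$ and the continuous feedback
$\omega_0=\rho$ satisfies \eqref{hyp}. Theorem~\ref{thm-main} gives all the
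claims for admissible trajectories. Appendix~\ref{app} shows that every other
trajectory has infinite cost.
\end{proof}

\begin{example}[The weight can tend to zero]\label{ex}
Take $\Sigma(s)=s^3$. Then $\Theta(s)=s^{1/3}$ meets every condition of
\cite[Lemma~1]{K}, and $\Psi(s)=|s^{2/3}-1|^{3/2}$ solves \eqref{ode}. We get
$\Psi'(\rho^3)=\sgn(\rho-1)\,|\rho^2-1|^{1/2}/\rho$, so
\[
r=Y\rho\,\sqrt{\frac{|\rho-1|}{\rho+1}},\qquad \rho\ne1 .
\]
This tends to $0$ at every point of the diagonal, including $(1,1)$, and
changing $c_\pm$ only rescales it on each side. The positive-limit clauses of
\cite[Theorems~2 and~5]{K} are therefore false.
\end{example}

\section{Direct Design from a Contractor}
\label{sec-direct}

The second framework of \cite{K} chooses the weight first and derives both
feedbacks from it. Keep the conventions of Section~\ref{sec-main} and write
$a=L_{f+g}V$, $b=L_gV$.

\begin{theorem}[Direct design; cf.\ {\cite[Theorem~6]{K}}]\label{thm-direct}
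Let $\Psi$ be any penalty for an expander $\Sigma$, and suppose that
$b\ge0\Rightarrow a<0$ for $\xi\ne\one$. Where $b\ge0$, put $r=\infty$ and
$\omega^*=1$. Where $b<0$, choose $r\in(0,\infty)$ so that
\begin{equation}\label{rdirect}
-b/r=\Psi'(\omega^*)\ \text{ for some }\omega^*>1,\qquad
-b/r>\Psi'\big(\Sigma(1-a/b)\big)\ \text{ if }a>0 .
\end{equation}
Let $\omega_0=\Theta(\omega^*)$ and $q=-a-b(\omega_0-1)$. Then $q>0$ for
$\xi\ne\one$, and $\dot V\le-q$ under both $\omega_0$ and $\omega^*$. Every
trajectory generated by $\omega^*$ has $J\le V(\xi_0)$, and every admissible
trajectory has $J\ge V(\xi_0)$. If $\omega^*$ is continuous, both feedbacks are
globally asymptotically stabilizing and $J^*=V(\xi_0)$.
\end{theorem}

\begin{proof}
Let $\xi\neq\one$. If $b\ge0$, then $q=-a>0$. If $b<0$, then $\omega_0>1$,
which gives $q>0$ when $a\le0$. When $a>0$, \eqref{rdirect} and the strict
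increase of $\Psi'$ give $\omega_0>1-a/b$, which is again $q>0$.

Since $q=-L_fV-b\,\omega_0$, we have $\dot V=-q$ under $\omega_0$, and
\eqref{id} holds. So does \eqref{H}: for $b<0$ by Lemma~\ref{lem} as before,
and for $b\ge0$ because $H$ is $0$ at $\omega=1$ and $\infty$ elsewhere. Under
$\omega^*$, \eqref{id} gives $\dot V\le-q$ and, on integration, $J\le V(\xi_0)$.
The remaining claims follow from \eqref{id} and \eqref{H} exactly as in
Theorem~\ref{thm-main}(b),(c).
\end{proof}

In \cite{K} the range of $\Psi'$ on $(1,\infty)$ is taken to be $(0,1)$. The
two conditions in \eqref{rdirect} then become the bounds $r>-b$ and
$r<-b/\Gamma^{-1}(1-a/b)$ imposed there, with $\Gamma^{-1}=\Psi'\circ\Sigma$.

\begin{remark}[Competitors must be restricted]
No class of competitors is named in \cite[Theorem~6]{K}, but one is needed. Let
$x=\ln\xi$, $\dot x=|x|-(\omega-1)$, $V=x^2/2$ and $\Psi=\Omega$. For $x>0$,
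choose $r$ so that $\omega_0=1+x+xe^{-x}$. Then \eqref{rdirect} holds and
$q=x^2e^{-x}$ for $x>0$. From $x_0=2$, the destabilizing input $\omega\equiv1$
costs $\int_2^\infty xe^{-x}\,dx=3e^{-2}$, which is less than $V(\xi_0)=2$.
\end{remark}

\section{Conclusions}

The three contractor-expander designs of \cite{K} depend on the same scalar
inequality \eqref{key}, and the factorization \eqref{quot} proves it from the
monotonicity of the contractor alone. Convexity of the penalty and its
continuity at the setpoint are consequences of that inequality, so they need no
preliminary analysis. What remains specific to a given system is the
construction of a strict CLF that satisfies the sign condition in \eqref{hyp}
or the CLF condition of Theorem~\ref{thm-direct}.

\appendix
\section{Finite-Cost Predator-Prey Trajectories Are Admissible}
\label{app}

This appendix is used only for the non-stabilizing competitors in
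Theorem~\ref{thm-pp}. For positive, locally integrable $U$, the solution of
\eqref{pp} is positive and exists for all $t\ge0$, since $\dot X\le X$ and
$\dot Y\le XY$ and each equation is linear in its own variable. Suppose that
$\int_0^\infty q\,dt<\infty$ but $V\ge c>0$ for all $t\ge t_0$.

The bounded quantity $\varphi=X/(1+X)$ satisfies
\[
\dot\varphi=\frac{X(1-Y)}{(1+X)^2}\ \ge\ -\frac{XY}{(1+X)^2}\ \ge\ -2-q,
\]
because $XY/(1+X)^2$ is at most $2$ when $Y\le2X$, and at most $Y\le q$ when
$Y\ge2X$. By \eqref{Vdotpp}, $q\to0$ forces $(X,Y)$ toward the set
$\{(1,1),(1,0)\}$. The condition $V\ge c$ excludes a neighborhood of the first
point, and $\dot\varphi\to1/4$ at the second. So there is $\delta>0$ such that
$V\ge c$ and $q\le\delta$ imply $\dot\varphi\ge1/8$. Combining the cases
$q\le\delta$ and $q>\delta$ gives
\[
\dot\varphi\ \ge\ \tfrac18-(1+3/\delta)\,q,\qquad t\ge t_0 .
\]
Integration yields $\varphi\to\infty$, a contradiction.

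\end{document}
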